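# The Price of Model Robustness in Semiparametric Double Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correct restriction on the $Q$-function can make a long-term policy value estimable with a precision that does not depend on intertemporal overlap. To guard against misspecification, van der Laan et al. (2025) replace the value by a Bellman projection. We determine how much of the gain survives this step, and how much could survive under any other choice of target. Let $V$ be the variance under the restriction, $\delta$ the size of the misspecification, $1/C$ the smallest state–action probability, and $C_n=\min(C,n)$. On finite state spaces, the minimax mean squared error has order $V(1+\delta^2C_n)/n$ for the Bellman projection, $\min\{C_n,V(1+\delta\sqrt{C_n})\}/n$ for the best target that is linear in the rewards, and $V/n$ for the best target of any kind. The lower bounds hold in a randomized A/B test with a constant-contrast working model, for every fixed trajectory length. Without overlap, the three root-mean-square rates are $1$, $n^{-1/4}$ and $n^{-1/2}$. The last is attained by an explicit nonlinear target, the Bellman centroid. On general state spaces, the centroid has the same influence function as the projection under correct specification, and its efficiency bound remains $O(V)$ under arbitrary misspecification.

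***Keywords—*** off-policy evaluation; misspecification; minimax lower bounds; overlap; choice of estimand; semiparametric efficiency

## 1 Introduction

### 1.1 Motivation

A short randomized experiment can identify the long-term effect of a sustained intervention when units follow a time-homogeneous Markov decision process, or MDP (Tran et al., 2024). Double reinforcement learning (DRL) estimates this effect efficiently (Kallus and Uehara, 2022). Its variance is large, however, when the intervention moves units into states that the experiment seldom visits.

Van der Laan et al. (2025) respond in two steps. First, they restrict the $Q$-function to a linear space $H$, which can remove the dependence on overlap when the restriction is correct. Second, they redefine the target through a Bellman projection onto $H$, so that inference stays valid when the restriction is wrong. Their estimator is efficient for this target in the nonparametric trajectory model.

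Efficiency for a target does not show that the target is well chosen. Many parameters agree with the policy value under correct specification, and they need not be equally hard to estimate. We therefore ask: *Can a model-robust target keep the precision gained from the restriction, however weak the overlap?*

For a constant treatment effect in a static problem, the overlap-weighted average effect does so (Crump et al., 2006; Li et al., 2018). We show that in an MDP no target linear in the rewards can do so, and that a nonlinear target can.

### 1.2 Contributions

We treat the choice of target as part of the minimax problem. Our results are as follows.

1. **The exact cost of the Bellman projection.** Misspecification multiplies its minimax risk by $1+\delta^2C_n$. The projection can thus be harder to estimate than the policy value itself, by an unbounded factor. No choice of bounded projection weights avoids this.

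2. **The limit of linear targets.** Among all targets linear in the rewards, the factor can be reduced to $1+\delta\sqrt{C_n}$. No further reduction is possible, except by returning to the nonparametric value when that is easier.

3. **An optimal nonlinear target.** The Bellman centroid removes the factor altogether. It does not depend on $n$, $C$, $V$ or $\delta$, and it is pathwise differentiable. A clipped version also retains a doubly robust bias bound.

Section 2 sets up the problem and Section 3 illustrates the difficulty. Section 4 defines the new targets, and Section 5 states the theory. All proofs are in the appendices.

### 1.3 Related work

**Off-policy evaluation.** The closest work is van der Laan et al. (2025), who derive the efficient influence function and approximation bias of the Bellman projection. Shen et al. (2026) develop debiased inference for least-squares targets in general inverse problems. Both fix the form of the target and then study its estimation. Lower bounds in off-policy evaluation concern the true value or value function, either under realizability in large state spaces (Foster et al., 2022; Jia et al., 2024) or through approximation factors (Amortila et al., 2023). We are not aware of an earlier minimax lower bound for the projection target, or of one that ranges over model-robust targets.

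**Misspecified moment models.** Misspecification adds terms to the variance of GMM estimators (Hall and Inoue, 2003). In numerical analysis, the sensitivity of least squares is known to involve the residual times the squared condition number (Golub and Wilkinson, 1966; Wedin, 1973). This is the mechanism behind our rate for the projection, and Lemma S3 is a version of their perturbation argument. Crump et al. (2006) and Vansteelandt and Dukes (2022) choose static estimands with precision in mind. Andrews, Chen and Tecchio (2025) and Andrews, Barnhard and Carlson (2026) interpret minimum-distance estimands, using intervals whose width grows with the minimized criterion.

**Lipschitz extension and selection.** We pass between moduli of continuity and risks in the manner of Donoho and Liu (1991), and we use the extension formula of McShane (1934). The centroid draws on two ideas from convex analysis. Approximate minimizers are more stable than exact ones (Attouch and Wets, 1993), and barycenters of enlarged convex sets give Lipschitz selections (Aubin and Cellina, 1984).

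## 2 Problem setup

### 2.1 Data structure and Markov decision model

We observe $n$ independent trajectories $(S_0,A_0,Y_0,\dots,S_T)$ of fixed length $T$ from a time-homogeneous MDP with law $\mathbb P$ and rewards $|Y_t|\le1$. Write $X_t=(S_t,A_t)\in\mathcal X$ and $Z_t=(X_t,Y_t,S_{t+1})$. The pooled law $P$ of $Z=(X,Y,S')$ is the average of the laws of $Z_0,\dots,Z_{T-1}$. Its $X$-marginal is $\nu_P$, and $\|\cdot\|_P$ is the $L^2(P)$ norm. Empirical versions are denoted by $\mathbb P_n$ and $P_n$.

Fix a target policy $\pi$ and a discount factor $\gamma\in(0,1)$. With $\pi h(s)=\int h(s,a)\,\pi(da\mid s)$, define
$$
\mathcal T_Ph=h-\gamma E_P\{\pi h(S')\mid X\},\qquad r_P=E_P(Y\mid X),\qquad q_P=\mathcal T_P^{-1}r_P .
$$
We repeatedly use the bound $\|\mathcal T_P^{-1}g\|_\infty\le\|g\|_\infty/(1-\gamma)$.

### 2.2 Inferential objective

The original target is $\Psi(\mathbb P)=m(q_P)$, where $m$ is a known linear functional with $|m(h)|\le2\|h\|_\infty$. This covers policy values and contrasts under a specified initial distribution. The working model is a linear space $H$ of bounded functions on which $m\not\equiv0$. Define
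$$
V_P=\sup_{h\in H}\frac{m(h)^2}{\|\mathcal T_Ph\|_P^2},\qquad \delta_P=\inf_{h\in H}\|q_P-h\|_\infty .
$$
Suppose $q_P\in H$ and the Bellman residual has conditional variance bounded away from zero. Then the restricted-model efficiency bound of van der Laan et al. (2025, Theorem 4) has order $V_P/T$. The quantity $V_P$ does not involve the rewards, so it remains a benchmark under misspecification.

**Example 1 (A/B test with a constant contrast).** Each unit stays in its assigned arm $D\in\{0,1\}$, and $\pi$ continues that arm. Thus $\mathcal X=\mathcal S\times\{0,1\}$. For a distribution $\mu$ on $\mathcal S$, the long-term effect corresponds to $m(h)=\int\{h(s,1)-h(s,0)\}\,d\mu(s)$. The constant-contrast model is $H=\{(s,d)\mapsto h_0(s)+\beta d\}$ with $h_0$ unrestricted. On this space $m(h)=\beta$, whatever $\mu$ is.

An *extension* is a parameter $\Theta$ such that $\Theta(\mathbb P)=\Psi(\mathbb P)$ whenever $q_P\in H$. It is *balancing* if, for some weights $\omega_{\mathbb P}$,
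$$
\Theta(\mathbb P)=E_P\{\omega_{\mathbb P}(X)Y\},\qquad E_P(\omega_{\mathbb P}\,\mathcal T_Ph)=m(h)\quad\text{for all }h\in H. \tag{1}
$$
It is *linear* if, in addition, $\omega_{\mathbb P}$ depends only on the law of the states and actions.

On a finite $\mathcal X$, every extension that is a linear function of $r_P$ for each state–action law has this form. To see this, take $r_P$ proportional to $\mathcal T_Ph$. The class contains $\Psi$ itself, whose weight is the occupancy ratio $d_P$. In Example 1 it also contains every weighted average of the conditional effects $q_P(s,1)-q_P(s,0)$ whose weights are determined by the dynamics.

Throughout, $w$ is a weight function with $0<c_w\le w\le C_w$, and $\Lambda_w=C_w/c_w$. Put $\|g\|_{w,P}^2=E_P(wg^2)$ and
$$
\mathcal E_P(h)=\|r_P-\mathcal T_Ph\|_{w,P}.
$$
The *Bellman projection* $\Psi_{H,w}(\mathbb P)$ is the value of $m$ at the minimizer of $\mathcal E_P$ over the closure of $H$. It is the linear extension with $\omega_{\mathbb P}=w\tau_{P,w}$. Here $\tau_{P,w}$ is the element of the closure of $\mathcal T_PH$ that satisfies $m(h)=E_P(w\tau_{P,w}\mathcal T_Ph)$ on $H$. By Riesz representation,
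$$
\|\tau_{P,w}\|_{w,P}^2\le V_P/c_w,\qquad \|w\tau_{P,w}\|_P^2\le\Lambda_wV_P. \tag{2}
$$

For finite $\mathcal X$, let $\mathfrak P(C,V,\delta)$ be the set of MDP laws with
$$
\min_x\nu_P(x)\ge1/C,\qquad V_P\le V,\qquad \delta_P\le\delta .
$$
We measure the difficulty of a target by its normalized minimax risk
$$
R_n(\Theta)=n\,\inf_{\hat\theta}\ \sup_{\mathbb P\in\mathfrak P(C,V,\delta)}E_{\mathbb P}\{\hat\theta-\Theta(\mathbb P)\}^2 .
$$
Each target is charged only for the error in estimating it, and not for its distance from $\Psi$.

## 3 Inferential challenges from misspecification

Consider first Example 1 with $\gamma=0$ and $w\equiv1$. The projection is then the overlap-weighted average effect $\beta$, with $|\beta|\le2$. Its influence function is the time average of
$$
\tau_{P,1}(X)\big[Y-E(Y\mid S)-\beta\{D-E(D\mid S)\}\big].
$$
Its efficiency bound is therefore at most $16V_P$, regardless of overlap and misspecification. When $\gamma>0$, the balancing weights also depend on the transition law, and they can be very sensitive to it.

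**Example 2 (Projection can square the cost of weak overlap).** Take $T=1$, one action, and states $0,+,-$ with $\nu_P(\pm)=1/C$ and $C\ge4$. State $0$ moves to $\pm$ with probability $(1\pm t)/2$, and $\pm$ are absorbing. The mean reward is $\delta$ at $0$ and zero elsewhere. Let $H$ be spanned by $\mathbf 1_+-\mathbf 1_-$, and let $m(h)=\{h(+)-h(-)\}/2$. Then $\Psi=0$, whereas
$$
\Psi_{H,1}=-\frac{\gamma t\delta\,\nu_P(0)}{\gamma^2t^2\nu_P(0)+2(1-\gamma)^2/C}.
$$
At $t=0$ the Fisher information for $t$ is $\nu_P(0)$. The efficiency bound for $\Psi_{H,1}$ is thus at least $\gamma^2\delta^2C^2/\{8(1-\gamma)^4\}$. The nonparametric bound for $\Psi$ is at most $C/\{2(1-\gamma)^2\}$.

At $t=0$ in this example, the projection has no bias and the projected $Q$-function is zero. Constraining the projection to be bounded would therefore not help. The minimizer itself is unstable.

## 4 Alternative model-robust targets

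### 4.1 Anchored projections

On a finite $\mathcal X$, we can stabilize the minimizer while keeping linearity. For $\lambda>0$, let $\Psi^\lambda(\mathbb P)$ be the value of $m$ at
$$
\operatorname*{arg\,min}_{h\in H}\Big[\|r_P-\mathcal T_Ph\|_P^2+\lambda^2\sum_{x\in\mathcal X}\{q_P(x)-h(x)\}^2\Big].
$$
This is a linear extension. The penalty improves conditioning, but it makes the target depend on rewards at rarely observed states.

### 4.2 The Bellman centroid

Now let $\mathcal X$ be arbitrary. Set $B=2/(1-\gamma)$ and $\mathcal Q=\{h\in H:\|h\|_\infty\le B\}$. On the bounded interval $J=m(\mathcal Q)$, define the convex profile
$$
f_P(\psi)=\inf\{\mathcal E_P(h):h\in\mathcal Q,\ m(h)=\psi\}.
$$
For a convex $f:J\to[0,\infty)$ with infimum $f^*>0$, put
$$
\operatorname{cen}(f)=\frac{\int_J\psi\,\{2f^*-f(\psi)\}_+\,d\psi}{\int_J\{2f^*-f(\psi)\}_+\,d\psi}.
$$
If $f^*=0$, let $\operatorname{cen}(f)$ be the midpoint of $\bigcap_{y>0}\overline{\{f\le y\}}$. The *Bellman centroid* is
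$$
\Psi^{\rm cen}(\mathbb P)=\operatorname{cen}(f_P).
$$

The centroid averages the values of $m$ over bounded $Q$-functions that fit within a factor of two of the best one. It is an extension wherever $V_P<\infty$. On a finite space, each value of $f_P$ is computed by box-constrained least squares.

Without the bound $B$, the function $f_P^2$ would be a parabola with vertex at $\Psi_{H,w}$. The centroid therefore equals the projection unless the bound removes some near-minimizers.

## 5 Minimax and efficiency theory

### 5.1 Minimax rates

Recall that $C_n=\min(C,n)$. We work in the following regime.

**(D1)** *(Finite design)* $|\mathcal X|=N<\infty$, $\ 1\le V\le C_n$, and $0\le\delta\le1$.

**Theorem 1 (The price of model robustness).** *Under (D1),*
$$
\begin{aligned}
\text{(a)}&& R_n(\Psi_{H,w})&\lesssim V(1+\delta^2C_n),\\
\text{(b)}&& \inf_{\text{linear extensions }\Theta}R_n(\Theta)&\lesssim\min\{C_n,\ V(1+\delta\sqrt{C_n})\},\\
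\text{(c)}&& \inf_{\text{extensions }\Theta}R_n(\Theta)\le R_n(\Psi^{\rm cen})&\lesssim V,\\
\text{(d)}&& R_n(\Psi)&\lesssim\min\{C_n,\ V(1+\delta^2n)\},
\end{aligned}
$$
*for every $H$ and $m$, with constants depending only on $(N,\gamma,\Lambda_w)$.*

*Conversely, fix $T\ge1$ and $\gamma\in(0,1)$, and take Example 1 with $|\mathcal S|=3T+2$. There is a constant $V_0=V_0(\gamma,T)$ such that, under (D1) with $V\ge V_0$, each left side is at least a constant multiple of its right side. These constants depend only on $(\gamma,T,\Lambda_w)$.*

The projection begins to lose precision at $\delta\approx C_n^{-1/2}$, so weak overlap makes even slight misspecification costly. Once $\delta^2V\gtrsim1$, it is no easier to estimate than the true value. For $\delta=1$ and $n\ge C$, the four normalized risks are:

| Target | Order of $R_n$ |
|---|---|
| Bellman projection | $VC$ |
| True value | $C$ |
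| Best linear extension | $\min(C,V\sqrt C)$ |
| Bellman centroid | $V$ |

In the hard instances, treatment is randomized with probability $1/2$. They satisfy Condition C1 of van der Laan et al. (2025), with domination constant at most $C$ and restricted-inverse constant $O(\sqrt V)$. When $V$ is bounded, the restricted Bellman equation is therefore well conditioned uniformly in $C$.

For fixed $V$ and $\delta>0$, and $C\ge n$, parts (a)–(c) give root-mean-square errors of order $1$, $n^{-1/4}$ and $n^{-1/2}$. The middle rate uses an anchored projection that changes with $n$. The next result shows that this dependence is necessary.

**Corollary 1 (No overlap-free linear target).** *In the setting of the converse, fix $V\ge V_0$, $\delta\in(0,1]$, and a linear extension $\Theta$ that does not depend on $n$. The minimax mean squared error for $\Theta$ over $\bigcup_C\mathfrak P(C,V,\delta)$ is bounded away from zero as $n\to\infty$.*

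### 5.2 Limits of optimal weighting

Weights that depend on the reward law produce nonlinear targets, which Theorem 1(b) does not cover. The next theorem allows arbitrary dependence on $\mathbb P$.

**Theorem 2 (Small balancing weights are unstable).** *In the setting of the converse, let $\Theta$ be a balancing extension with $\|\omega_{\mathbb P}\|_P^2\le\Lambda V_P$ for all $\mathbb P$, where $\Lambda\ge1$. Then*
$$
R_n(\Theta)\gtrsim V+\delta^2\min(V,C/\Lambda)\min(n,C/\Lambda),
$$
*with a constant depending only on $(\gamma,T)$.*

By (2), the theorem applies to every Bellman projection whose weight has a bounded ratio, even if that weight depends on $\mathbb P$. Optimizing over such weights cannot improve the rate in Theorem 1(a).

### 5.3 Stability and efficiency of the centroid

The following bounds require no overlap assumption. Write $\mathrm H(\mathbb P,\mathbb P')=\|\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\|_2$.

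**Theorem 3 (Overlap-free stability).** *Let $\mathcal X$ and $H$ be arbitrary, and let $V_P<\infty$. For a universal constant $c$:*

*(a) For every trajectory law $\mathbb P'$ with rewards in $[-1,1]$, Markov or not,*
$$
|\Psi^{\rm cen}(\mathbb P')-\Psi^{\rm cen}(\mathbb P)|\le\frac{c\sqrt{\Lambda_wV_P}}{1-\gamma}\,\mathrm H(\mathbb P,\mathbb P').
$$

*(b) If $|\mathcal X|=N$, then $nE_{\mathbb P}\{\Psi^{\rm cen}(\mathbb P_n)-\Psi^{\rm cen}(\mathbb P)\}^2\le cN^3\Lambda_wV_P/(1-\gamma)^2$ for every $n$.*

*(c) $|\Psi^{\rm cen}(\mathbb P)-\Psi_{H,w}(\mathbb P)|\le4\delta_P\sqrt{\Lambda_wV_P}$.*

We next differentiate the centroid at a law $\mathbb P_0$, and a subscript zero denotes evaluation there. The condition below parallels Condition C1 of van der Laan et al. (2025).

**(D2)** *(Regularity at $\mathbb P_0$)* $V_{P_0}<\infty$. Given $X=x$, the law of the next state–action pair under $\pi$ is at most $C_K\nu_0$ for almost every $x$. Moreover, $\|h\|_{P_0}\le\kappa_0\|\mathcal T_0h\|_{P_0}$ on $H$, and $H$ contains all bounded functions in its $L^2(\nu_0)$ closure.

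For bounded $h$, write
$$
F_h=Y+\gamma\pi h(S')-h(X),\qquad e_h=E_{P_0}(F_h\mid X),\qquad G_h=w\,(2e_hF_h-e_h^2).
$$
Let $h_\psi$ be the $L^2(\nu_0)$ limit of the minimizing sequences for $f_0(\psi)$, and let $h_*$ be the corresponding limit for $f_0^*$. The proof shows that these limits exist.

**Theorem 4 (Pathwise differentiability).** *Under (D2), $\Psi^{\rm cen}$ is pathwise differentiable at $\mathbb P_0$ in the nonparametric trajectory model. Its efficient influence function is $T^{-1}\sum_{t<T}\{\varphi(Z_t)-P_0\varphi\}$. If $q_0\in H$, then $\varphi=w\tau_{P_0,w}F_{q_0}$. Otherwise $f_0^*>0$ and*
$$
\varphi=\frac{\displaystyle\int_{\{f_0<2f_0^*\}}\{\psi-\Psi^{\rm cen}(\mathbb P_0)\}\Big\{\frac{G_{h_*}}{f_0^*}-\frac{G_{h_\psi}}{2f_0(\psi)}\Big\}\,d\psi}{\displaystyle\int_J(2f_0^*-f_0)_+\,d\psi}.
$$
*In both cases the efficiency bound is at most $c\Lambda_wV_{P_0}/(1-\gamma)^2$, where $c$ is universal.*

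Under correct specification, this is the influence function of the Bellman projection. The centroid therefore inherits the restricted-model efficiency of optimal weighting. Under misspecification, the bound involves neither $C_K$ nor $\kappa_0$.

The projection has one further advantage. For $w\equiv1$, its bias is at most $\|d_P-\tau_{P,1}\|_P\inf_{h\in H}\mathcal E_P(h)$ (van der Laan et al., 2025, Theorem 3). A product bound of this kind is compatible with the optimal rate. Define
$$
L_P=\inf_{\|h\|_\infty\le B}\{m(h)+2\sqrt V\,\mathcal E_P(h)\},\qquad U_P=\sup_{\|h\|_\infty\le B}\{m(h)-2\sqrt V\,\mathcal E_P(h)\},
$$
where $h$ is not restricted to $H$. Let $\Psi^{\rm dr}(\mathbb P)$ be the median of $L_P$, $\Psi^{\rm cen}(\mathbb P)$ and $U_P$.

**Theorem 5 (Doubly robust bias at the optimal rate).** *Under (D1) with $w\equiv1$, $\Psi^{\rm dr}$ is an extension with $R_n(\Psi^{\rm dr})\lesssim V$. On $\mathfrak P(C,V,\delta)$,*
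$$
|\Psi^{\rm dr}(\mathbb P)-\Psi(\mathbb P)|\le4\,\|d_P-\tau_{P,1}\|_P\,\inf_{h\in\mathcal Q}\mathcal E_P(h).
$$

## 6 Conclusion

Under misspecification, the Bellman projection can lose all of the protection against weak overlap that a $Q$-function restriction provides. Changing the estimator or choosing other bounded weights does not repair this. A different linear target reduces the inflation factor to its square root, and a nonlinear target removes it. The cost of nonlinearity is that the target for a sum of two outcomes need not be the sum of their targets.

These are worst-case results, and they do not imply that the projection is unstable in any given application. We have not optimized the dependence on $\gamma$, $T$ or $N$, and we have taken $m$ to be known. On general state spaces we obtain the influence function and efficiency bound of the centroid, but we do not analyze a debiased estimator with learned nuisance functions.

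## A Technical lemmas

### A.1 Statistical reductions

Write $|\cdot|$ for the Euclidean or Frobenius norm. On a finite $\mathcal X$, set
$$
M_P=\operatorname{diag}(\sqrt{\nu_P})\,\mathcal T_P,\qquad y_P=\sqrt{\nu_P}\,r_P,\qquad \eta(P,P')=|M_P-M_{P'}|+|y_P-y_{P'}|,
$$
with zero rows where $\nu_P$ vanishes. Then $\|r_P-\mathcal T_Ph\|_P=|y_P-M_Ph|$.

**Lemma S1 (From moduli to risks).** *We have $E_{\mathbb P}\,\eta(P_n,P)^2\le88N^2/n$. If $|\Theta(\mathbb P)-\Theta(\mathbb P')|\le a+b\,\eta(P,P')$ on $\mathfrak P(C,V,\delta)$, then $R_n(\Theta)\lesssim na^2+b^2$.*

*Proof.* Each entry of $(M_P,y_P)$ has the form $\sqrt\nu\,\bar F$, where $\nu=\nu_P(x)$, $\bar F=E_P(F\mid X=x)$ and $|F|\le1$. We may assume $\nu>0$. The empirical entry is $\sqrt{\hat\nu}\,\bar F+\xi/\sqrt{\hat\nu}$, where $\hat\nu=\nu_{P_n}(x)$, $\xi=P_n\{\mathbf 1_x(F-\bar F)\}$ and $0/0=0$.

Independence across trajectories and Jensen's inequality within trajectories give $E\xi^2\le\nu/n$ and $E(\hat\nu-\nu)^2\le\nu/n$. Hence $E(\sqrt{\hat\nu}-\sqrt\nu)^2\le1/n$. If $\hat\nu\ge\nu/2$, then $\xi^2/\hat\nu\le2\xi^2/\nu$. Otherwise $\xi^2/\hat\nu\le4\hat\nu\le8(\hat\nu-\nu)^2/\nu$. Each entry thus has mean squared error at most $22/n$, which proves the first claim.

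For the second claim, take $\hat\theta=\inf_{\mathbb P'}\{\Theta(\mathbb P')+b\,\eta(P',P_n)\}$, with the infimum over the class. The triangle inequality gives $|\hat\theta-\Theta(\mathbb P)|\le a+b\,\eta(P,P_n)$. ∎

**Lemma S2 (Path bound).** *Let $(\mathbb P_s)_{0\le s\le1}$ lie in $\mathfrak P(C,V,\delta)$, with $\mathrm{KL}(\mathbb P_s\|\mathbb P_{s'})\le\ell^2(s-s')^2$ for some $\ell>0$. If $|\Theta(\mathbb P_1)-\Theta(\mathbb P_0)|\ge\Delta$, then $R_n(\Theta)\gtrsim\Delta^2\min(n,\ell^{-2})$. No regularity of $\Theta$ is needed.*

*Proof.* Split $[0,1]$ into $j=\lceil\ell\sqrt n\rceil$ equal pieces. Across one piece, $\Theta$ changes by at least $\Delta/j$. The $n$-fold laws at its endpoints have divergence at most $1$, so any test between them has maximal error probability at least $1/(4e)$ (Tsybakov, 2009, Theorem 2.2). The minimax mean squared error is therefore at least $\Delta^2/(16ej^2)$. Finally, $j\le2\max(1,\ell\sqrt n)$. ∎

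### A.2 Perturbation bounds

**Lemma S3 (Least squares).** *Let $\theta$ and $\theta'$ minimize $|y-Mh|$ and $|y'-M'h|$ over a finite-dimensional $H$. Suppose that $|m(h)|\le v|Mh|$ and $|h|\le L\min(|Mh|,|M'h|)$ on $H$. Then, for every $h'\in H$,*
$$
|m(\theta')-m(\theta)|\le v\big\{|y-y'|+|M-M'|\,(|h'|+2L|y'-M'h'|)\big\}.
$$

*Proof.* Choose $\alpha\in H$ with $m(h)=\langle M\alpha,Mh\rangle$ on $H$. Then $|M\alpha|\le v$, $|\alpha|\le Lv$ and $m(\theta)=\langle M\alpha,y\rangle$. The residual $e'=y'-M'\theta'$ is orthogonal to $M'\alpha$, so
$$
m(\theta')-m(\theta)=\langle M\alpha,(M-M')\theta'+y'-y\rangle-\langle(M-M')\alpha,e'\rangle .
$$
By Pythagoras, both $|e'|$ and $|M'(\theta'-h')|$ are at most $|y'-M'h'|$. In particular $|\theta'|\le|h'|+L|y'-M'h'|$. Apply Cauchy–Schwarz. ∎

**Lemma S4 (Centroids).** *Let $f,g:J\to[0,\infty)$ be convex functions on a bounded nondegenerate interval, with $\sup|f-g|\le\eta$. Suppose that*
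$$
|\psi-\psi'|\le v\{f(\psi)+f(\psi')\}\qquad\text{for all }\psi,\psi'\in J. \tag{S1}
$$
*Then $|\operatorname{cen}(f)-\operatorname{cen}(g)|\le88v\eta$.*

*Proof.* Write $c_f$ and $c_g$ for the centroids, and note that $|f^*-g^*|\le\eta$. For every $s>0$, $c_f$ lies in the closure of $\{f\le2f^*+s\}$. Likewise $c_g$ lies in the closure of $\{g\le2g^*+s\}\subseteq\{f\le2f^*+3\eta+s\}$. By (S1), $|c_f-c_g|\le v(4f^*+3\eta)$. This suffices when $f^*\le4\eta$.

Suppose $f^*>4\eta$, so that $g^*\ge3f^*/4$. Put $\phi=(2f^*-f)_+$, $\chi=(2g^*-g)_+$ and $I=\{\phi+\chi>0\}$. By convexity, $I$ has Lebesgue measure $|I|>0$. On $I$ we have $f\le11f^*/4$, so (S1) gives $\operatorname{diam}I\le11vf^*/2$.

The function $\phi$ is concave on the interval $\{\phi>0\}$ and has supremum $f^*$. Hence $\int\phi\ge f^*|\{\phi>0\}|/2$. The same argument for $\chi$ gives $\int(\phi+\chi)\ge3f^*|I|/8$. By the definition of the centroids,
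$$
(c_g-c_f)\int(\phi+\chi)=\int_I(2\psi-c_f-c_g)(\chi-\phi)\,d\psi .
$$
Since $|\chi-\phi|\le3\eta$, the right side is at most $6\eta|I|\operatorname{diam}I$ in absolute value. Dividing proves the claim. ∎

## B Lower-bound proofs

In this section, constants depend only on $(\gamma,T)$.

### B.1 A family of A/B tests

The states are $+$, $-$, and the pairs $(j,t)$ with cohort $j\in\{1,2,3\}$ and tenure $t\in\{0,\dots,T-1\}$. Assume $C\ge12T$. The initial law puts mass $2/C$ on every state other than the three entry states $(j,0)$, which share the remaining mass equally. The arm is an independent fair coin.

Fix $u\in(0,1/4]$ and $v\ge1$, and set $\epsilon=u/v$. For $z\in[1,2]$, the transitions are as follows.

- Under control, the state never changes.
- Under treatment, $\pm$ are absorbing, and $(j,t)$ moves to $(j,t+1)$ for $t<T-1$.
- Under treatment, $(1,T-1)$ moves to $\pm$ with probability $\{1\pm(u+\epsilon z)\}/2$.
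- Under treatment, $(2,T-1)$ moves to $\pm$ with probability $(1\pm u)/2$.
- Under treatment, $(3,T-1)$ moves to each of $\pm$ with probability $1/4$, and to $(3,0)$ otherwise.

Let $\mathcal T_z$ be the resulting Bellman operator. For $\|r\|_\infty\le1/2$, let $\mathbb P_{z,r}$ be the law in which rewards are conditionally independent signs with means $r(X_t)$.

Call a cell of $\mathcal X$ *common* if it has the form $((j,t),1)$ or $((j,0),0)$, and *rare* otherwise. Every rare cell is absorbing. Put $x^*=((1,T-1),1)$, $\Gamma=\gamma^T$ and $\beta_u=\Gamma u/(1-\Gamma)$.

**Lemma S5 (Properties of the family).** *There is a constant $c_1\ge1$ such that the following hold under every $\mathbb P_{z,r}$.*

*(i) Every cell has mass at least $1/C$. Common cells have mass at least $1/(12T)$, and the rare cells have total mass at most $6T/C$.*

*(ii) $V_P\le c_1v^2$, and $\|h\|_P\lesssim v\|\mathcal T_zh\|_P$ on $H$.*

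*(iii) There are functions $k\in H$ and $g$, not depending on $z$, such that*
$$
\mathcal T_zk=\gamma\epsilon z\,\mathbf 1_{x^*}+g,\qquad m(k)=\beta_u. \tag{S2}
$$
*They satisfy $\|g\|_\infty\le2$, $\|\mathcal T_zk\|_\infty\le2$ and $\|g\|_P^2\le24T/C$.*

*(iv) $\mathrm{KL}(\mathbb P_{z,r}\|\mathbb P_{z',r'})\le3T\{\|r-r'\|_P^2+\epsilon^2(z-z')^2\}$.*

*Proof.* (i) The non-entry states have total initial mass at most $6T/C\le1/2$, so each entry state has mass at least $1/6$. This gives the bound for common cells. A unit that starts at an entry state visits only common cells before time $T$. Each rare cell is absorbing and has initial mass $1/C$.

(ii) Take $h=h_0+\beta d\in H$. Let $\rho$ be the maximum of $|\mathcal T_zh|$ over common cells, so that $\rho\le\sqrt{12T}\,\|\mathcal T_zh\|_P$. Write $a_j=h_0(j,0)$ and $h_0(\pm)=\sigma\pm\xi$. The control cells give $(1-\gamma)|a_j|\le\rho$. The sums $\Sigma_j=\sum_{t<T}\gamma^t\,\mathcal T_zh((j,t),1)$ are $O(\rho)$, and they telescope to
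$$
\begin{aligned}
\Sigma_1&=a_1+(1-\Gamma)\beta-\Gamma\{\sigma+(u+\epsilon z)\xi\},\\
\Sigma_2&=a_2+(1-\Gamma)\beta-\Gamma(\sigma+u\xi),\\
\Sigma_3&=(1-\Gamma/2)a_3+(1-\Gamma)\beta-\Gamma\sigma/2 .
\end{aligned}
$$
From $\Sigma_1-\Sigma_2$ we obtain $\Gamma\epsilon|\xi|\lesssim\rho$. From $2\Sigma_3-\Sigma_2$ we obtain $|(1-\Gamma)\beta+\Gamma u\xi|\lesssim\rho$. Hence $|\beta|\lesssim(1+u/\epsilon)\rho\lesssim v\rho$, which bounds $V_P$.

For the inverse bound, $h=\mathcal T_zh/(1-\gamma)$ on absorbing cells. On the remaining cells, $h((j,0),1)=a_j+\beta$, and $h((j,t+1),1)=\gamma^{-1}(h-\mathcal T_zh)((j,t),1)$ for $t<T-1$. Thus $|h|\lesssim v\rho$ there.

(iii) Let $k=k_0+\beta_ud$, where
$$
k_0(j,t)=(\gamma^{-t}-1)\beta_u,\qquad k_0(\pm)=2u\mp1 .
$$
Then $\mathcal T_zk$ vanishes at $((j,0),0)$, and at $((j,t),1)$ for $t<T-1$. Substituting $a_j=0$, $\sigma=2u$ and $\xi=-1$ gives $\Sigma_1=\Gamma\epsilon z$ and $\Sigma_2=\Sigma_3=0$. Thus (S2) holds with $g=(1-\gamma)k$ on rare cells and $g=0$ elsewhere. The bounds follow from $\|k\|_\infty\le2/(1-\gamma)$, $\epsilon z\le1/2$ and (i).

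(iv) Two random signs with means $a,a'\in[-3/4,3/4]$ have divergence at most $(a-a')^2/(1-a'^2)\le3(a-a')^2$. Since $u+\epsilon z\le3/4$, the chain rule gives the claim. ∎

From now on, take $v=(V/c_1)^{1/2}$ and $V_0\ge\max(c_1,12T)$. Then $\mathbb P_{z,r}\in\mathfrak P(C,V,\delta)$ whenever $\delta_P\le\delta$.

### B.2 A dichotomy for balancing weights

Identity (S2) forces balancing weights either to rely on the rare cells or to change quickly with $z$. Each alternative makes the target hard to estimate.

Let $\delta>0$ and $r^*=(1-\gamma)\delta\,\mathbf 1_{x^*}/2$. For a balancing extension $\Theta$, let $\omega_z$ be its weight at $\mathbb P_{z,r^*}$. Define
$$
W_z=E(\omega_z\mathbf 1_{x^*}),\qquad W_z'=E(\omega_zg),
$$
with expectations under the corresponding pooled law. By (1) and (S2),
$$
\gamma\epsilon z\,W_z+W_z'=\beta_u . \tag{S3}
$$

**Lemma S6 (Dichotomy).**

*(i) If $|W_1'|\le\beta_u/4$ and $|W_2'|\le\beta_u/4$, then $W_1-W_2\gtrsim v$ and*
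$$
R_n(\Theta)\gtrsim\delta^2V\min(n,V/u^2).
$$

*(ii) Otherwise, if $\Theta$ is linear,*
$$
R_n(\Theta)\gtrsim\min(u^2C_n,\ n\delta^2V).
$$

*Proof.* (i) Equation (S3) gives $W_1\ge3\beta_u/(4\gamma\epsilon)$ and $W_2\le5\beta_u/(8\gamma\epsilon)$. Therefore $W_1-W_2\ge\beta_u/(8\gamma\epsilon)\asymp v$.

Consider the path $s\mapsto\mathbb P_{1+s,r^*}$. Along it $\|q_P\|_\infty\le\delta$, so it lies in the class. Its endpoints differ in $\Theta$ by $(1-\gamma)\delta(W_1-W_2)/2\gtrsim\delta v$. Apply Lemma S2 with $\ell\asymp\epsilon=u/v$.

(ii) Choose $z\in\{1,2\}$ with $|W_z'|>\beta_u/4$. Let $a=\min\{1/4,(1-\gamma)\delta/(2\epsilon)\}$, and consider the path $s\mapsto\mathbb P_{z,\,sag}$. By (S2), its $Q$-function is
$$
sa\,k-sa\gamma\epsilon z\,\mathcal T_z^{-1}\mathbf 1_{x^*}.
$$
Hence $\delta_P\le2a\epsilon/(1-\gamma)\le\delta$. By linearity the weight equals $\omega_z$ along the whole path, so $\Theta$ changes by $a|W_z'|\gtrsim au$. Lemma S2 with $\ell^2\asymp a^2/C$ gives $R_n(\Theta)\gtrsim u^2\min(na^2,C)$. Finally, $a^2\asymp\min(1,\delta^2V/u^2)$. ∎

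### B.3 Completion of the proofs

*Proof of the converse in Theorem 1(c).* Take $u=1/4$ and the path with $z=1$ and rewards $s\mathcal T_1k/4$. Its $Q$-function is $sk/4\in H$, so every extension changes by $\beta_u/4\asymp1$. By Lemma S5 and $V\le C$, the divergence coefficient is $O(\epsilon^2+1/C)=O(1/V)$. Lemma S2 and $V\le n$ give
$$
R_n(\Theta)\gtrsim V\qquad\text{for every extension }\Theta. \tag{S4}
$$
This also settles every other lower bound when $\delta=0$. ∎

*Proof of Theorem 2 and the converse in Theorem 1(a).* Let $V'=\min(V,c_2C/\Lambda)$, where $c_2$ is chosen below. If $V'<V_0$, then $C/\Lambda\lesssim1$ and (S4) suffices.

Otherwise, use the family with $V'$ in place of $V$, which only shrinks the class. Cauchy–Schwarz gives $|W_z'|\le(24T\Lambda V'/C)^{1/2}$. This is at most $\beta_u/4$ when $u=c_3(\Lambda V'/C)^{1/2}$, for a suitable constant $c_3$. Taking $c_2=(4c_3)^{-2}$ ensures $u\le1/4$. Lemma S6(i) now gives
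$$
R_n(\Theta)\gtrsim\delta^2V'\min(n,C/\Lambda).
$$
Together with (S4), this proves Theorem 2. For Theorem 1(a), take $\Lambda=\Lambda_w$ by (2), and use $V\le C$. ∎

*Proof of the converse in Theorem 1(b).* By Lemma S6, every linear extension satisfies
$$
R_n(\Theta)\gtrsim\min\{n\delta^2V,\ \delta^2V^2/u^2,\ u^2C_n\}\qquad\text{for all }u\in(0,1/4].
$$
Choosing $u^2=\min(1,\delta V/\sqrt{C_n})/16$ gives
$$
R_n(\Theta)\gtrsim\min\{n\delta^2V,\ V\delta\sqrt{C_n},\ C_n\}.
$$
If $\delta\sqrt{C_n}\ge1$, then $n\delta^2\ge\delta\sqrt{C_n}$ and the claim follows. Otherwise (S4) suffices. ∎

*Proof of the converse in Theorem 1(d).* Take $u=1/4$. For $\Theta=\Psi$ we have $|W_z|=|m(\mathcal T_z^{-1}\mathbf 1_{x^*})|\le2/(1-\gamma)$. If $V_0$ is large enough, this rules out the conclusion $W_1-W_2\gtrsim v$ of Lemma S6(i). Part (ii) then gives $R_n(\Psi)\gtrsim\min(C_n,n\delta^2V)$. Combine this with (S4). ∎

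*Proof of Corollary 1.* Suppose that, for some $u$, alternative (ii) of Lemma S6 holds for arbitrarily large $C$. Then the minimax mean squared error is at least a constant multiple of $\min(u^2,\delta^2V)$ for every $n$. Otherwise, for every $u$, alternative (i) holds for all large $C$. Taking $u=\min\{1/4,(V/n)^{1/2}\}$ then gives a constant multiple of $\delta^2V$. ∎

## C Upper-bound proofs

### C.1 Linear targets

*Proof of the upper bounds in Theorem 1(a), (b) and (d).* Let $\mathbb P,\mathbb P'\in\mathfrak P(C,V,\delta)$ and $\eta=\eta(P,P')$. Choose $h_P\in H$ with $\|q_P-h_P\|_\infty\le\delta$, and choose $h_{P'}$ likewise. Then $|h_P|\lesssim1$ and $|y_P-M_Ph_P|\le2\delta$. Consequently,
$$
|m(h_P)-m(h_{P'})|\le\sqrt V\,|M_P(h_P-h_{P'})|\lesssim\sqrt V(\delta+\eta). \tag{S5}
$$
For every function $h$,
$$
|h|\le\frac{\sqrt N}{1-\gamma}\|\mathcal T_Ph\|_\infty\lesssim\sqrt C\,|M_Ph|. \tag{S6}
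$$
Since $M_P(q_P-q_{P'})=y_P-y_{P'}+(M_{P'}-M_P)q_{P'}$, it follows that
$$
|q_P-q_{P'}|\lesssim\min(1,\sqrt C\,\eta). \tag{S7}
$$

(a) Multiply the rows of $M$ and $y$ by $\sqrt w$. Lemma S3, with $h'=h_{P'}$ and (S6), gives
$$
|\Psi_{H,w}(\mathbb P)-\Psi_{H,w}(\mathbb P')|\lesssim\sqrt V(1+\delta\sqrt C)\,\eta .
$$
By (1) and (2), $|\Psi_{H,w}(\mathbb P)-m(h_P)|\lesssim\sqrt V\delta$. Hence (S5) also bounds the same difference by a multiple of $\sqrt V(\delta+\eta)$. Lemma S1 turns these two moduli into the risks $V(1+\delta^2C)$ and $V(1+\delta^2n)$.

(d) Lemma S1 and (S7) give $R_n(\Psi)\lesssim C_n$. Since $|\Psi(\mathbb P)-m(h_P)|\le2\delta$, (S5) also gives $R_n(\Psi)\lesssim V(1+\delta^2n)$.

(b) Let $0<\lambda\le1$. Apply Lemma S3 to the stacked matrix $(M_P;\lambda I)$ and vector $(y_P;\lambda q_P)$, with $L=1/\lambda$ and $h'=h_{P'}$. The stacked residual at $h_{P'}$ is $O(\delta)$. By (S7),
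$$
|\Psi^\lambda(\mathbb P)-\Psi^\lambda(\mathbb P')|\lesssim\sqrt V\big\{(1+\delta/\lambda)\,\eta+\lambda\min(1,\sqrt C\,\eta)\big\}.
$$
Lemma S1 gives $R_n(\Psi^\lambda)\lesssim V(1+\delta^2/\lambda^2+\lambda^2C_n)$. For $\delta>0$, take $\lambda^2=\delta/\sqrt{C_n}$. For $\delta=0$, use (a). The alternative bound $C_n$ follows from (d), since $\Psi$ is linear. ∎

### C.2 The centroid

*Proof of Theorem 3 and the upper bound in Theorem 1(c).* For $h,h'\in H$,
$$
|m(h-h')|\le\sqrt{V_P/c_w}\,\{\mathcal E_P(h)+\mathcal E_P(h')\}.
$$
Thus $f_P$ satisfies (S1). By Lemma S4, for any pooled law $P'$,
$$
|\operatorname{cen}(f_{P'})-\operatorname{cen}(f_P)|\le88\sqrt{V_P/c_w}\ \sup_{h\in\mathcal Q}|\mathcal E_{P'}(h)-\mathcal E_P(h)|. \tag{S8}
$$
Neither law needs to be Markov here or in the proof of (a).

(a) Fix $h\in\mathcal Q$, so that $|F_h|\le3B$. Let $p,p'$ be densities of $\nu_P,\nu_{P'}$, and let $e,e'$ be the two conditional means of $F_h$ given $X$. Let $\mathrm H_x$ be the Hellinger distance between the two conditional laws given $X=x$. Then $|e-e'|\le6B\,\mathrm H_x$, so
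$$
|\sqrt p\,e-\sqrt{p'}\,e'|\le3B|\sqrt p-\sqrt{p'}|+6B\,(pp')^{1/4}\,\mathrm H_x .
$$
Direct expansion gives $\mathrm H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2+\int\sqrt{pp'}\,\mathrm H_x^2$. Hence
$$
|\mathcal E_{P'}(h)-\mathcal E_P(h)|\le9B\sqrt{C_w}\,\mathrm H(P,P').
$$
The pooled law is obtained by sampling a uniform time, so $\mathrm H(P,P')\le\mathrm H(\mathbb P,\mathbb P')$. Now apply (S8).

(b) With $P'=P_n$, the supremum in (S8) is at most $\sqrt{C_wN}\,B\,\eta(P_n,P)$. Lemma S1 gives the claim, and with it the upper bound in Theorem 1(c).

(c) By (1) and (2), $|m(h)-\Psi_{H,w}(\mathbb P)|\le\sqrt{V_P/c_w}\,\mathcal E_P(h)$ on $H$. The centroid is therefore within $2f_P^*\sqrt{V_P/c_w}$ of the projection. Because $0\in H$, the infimum defining $\delta_P$ may be restricted to $\|q_P-h\|_\infty\le\|q_P\|_\infty$. All such $h$ lie in $\mathcal Q$, so $f_P^*\le2\sqrt{C_w}\,\delta_P$. ∎

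*Proof of Theorem 5.* Taking $h=q_P$ shows that $L_P\le\Psi(\mathbb P)\le U_P$. Thus clipping can only move the centroid toward $\Psi$, and $\Psi^{\rm dr}$ is an extension. Both $L_P$ and $U_P$ are $O(\sqrt V)$-Lipschitz with respect to $\eta$, and so is the centroid by (S8). Their median has the same property, and Lemma S1 gives the risk bound.

For every function $h$ we have $|m(h)-\Psi(\mathbb P)|\le\|d_P\|_P\,\mathcal E_P(h)$. If $\|d_P\|_P\le2\sqrt V$, this forces $L_P=U_P=\Psi(\mathbb P)$. Otherwise $\|\tau_{P,1}\|_P\le\sqrt V<\|d_P\|_P/2$, and
$$
|\Psi^{\rm dr}-\Psi|\le|\Psi^{\rm cen}-\Psi|\le2f_P^*\|d_P\|_P\le4f_P^*\|d_P-\tau_{P,1}\|_P .\qquad∎
$$

## D Proof of Theorem 4

**Preliminaries.** Domination gives $\|\pi h(S')\|_{P_0}\le\sqrt{C_K}\,\|h\|_{P_0}$. Hence $\mathcal T_0$ is bounded on $L^2(\nu_0)$. For the same reason, $h\mapsto G_h$ is $L^2$-Lipschitz on functions bounded by $B$.

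By the parallelogram law and the restricted inverse, all minimizing sequences for $\mathcal E_0$ over a given convex subset of $\mathcal Q$ converge in $L^2(\nu_0)$ to a common limit. This defines $h_\psi$ and $h_*$. If $f_0^*=0$, then $h_*$ is a bounded solution of the Bellman equation. Sup-norm contraction, which domination makes valid almost everywhere, gives $h_*=q_0$ almost everywhere. Thus $f_0^*=0$ if and only if $q_0\in H$.

First consider a tilt $d\mathbb P_\varepsilon=(1+\varepsilon\ell)\,d\mathbb P_0$ with $\ell$ bounded and centered. Its pooled law is $(1+\varepsilon s)P_0$, where $s$ is bounded and
$$
P_0(sF)=E_{\mathbb P_0}\Big\{\ell\cdot\frac1T\sum_{t<T}F(Z_t)\Big\}\qquad\text{for all }F\in L^2(P_0).
$$
We show that the centroid has derivative $P_0(s\varphi)$. Bayes' rule gives
$$
\mathcal E_\varepsilon(h)^2=E_{P_0}\Big[w\,\frac{\{e_h+\varepsilon E_{P_0}(sF_h\mid X)\}^2}{1+\varepsilon E_{P_0}(s\mid X)}\Big]. \tag{S9}
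$$

**Misspecified case.** By (S9), uniformly on $\mathcal Q$,
$$
\mathcal E_\varepsilon(h)^2=\mathcal E_0(h)^2+\varepsilon P_0(sG_h)+O(\varepsilon^2).
$$
Fix $\psi\in J$. Evaluating along a minimizing sequence gives $f_\varepsilon(\psi)^2\le f_0(\psi)^2+\varepsilon P_0(sG_{h_\psi})+O(\varepsilon^2)$. Conversely, an $\varepsilon^2$-minimizer of $\mathcal E_\varepsilon^2$ under the same constraint is an $O(\varepsilon)$-minimizer of $\mathcal E_0^2$, so it converges to $h_\psi$. This gives the reverse inequality up to $o(\varepsilon)$. The same argument applies to $f^*$. Therefore, at $\varepsilon=0$,
$$
\partial_\varepsilon f_\varepsilon(\psi)=\frac{P_0(sG_{h_\psi})}{2f_0(\psi)},\qquad \partial_\varepsilon f_\varepsilon^*=\frac{P_0(sG_{h_*})}{2f_0^*}.
$$
Since $f_0^*>0$, the difference quotients are uniformly bounded. By convexity, the set $\{f_0=2f_0^*\}$ has at most two points. Dominated convergence therefore allows us to differentiate both integrals defining the centroid. The quotient rule gives $P_0(s\varphi)$, where the integral defining $\varphi$ is understood weakly in $L^2(P_0)$.

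**Correctly specified case.** Put $\zeta=E_{P_0}(sF_{q_0}\mid X)$. For $h=q_0+\varepsilon k$ with $k\in H$, the expression in braces in (S9) equals
$$
\varepsilon\big[\zeta-\mathcal T_0k+\varepsilon E_{P_0}\{s\,(\gamma\pi k(S')-k(X))\mid X\}\big].
$$
By (D2), the last conditional expectation has norm $O(\|\mathcal T_0k\|_{P_0})$. Hence, uniformly in $k\in H$,
$$
\mathcal E_\varepsilon(q_0+\varepsilon k)/|\varepsilon|=\{1+O(\varepsilon)\}\,\|\zeta-\mathcal T_0k\|_{w,P_0}+O(\varepsilon).
$$
Because $\|q_0\|_\infty<B$, each fixed $k$ satisfies $q_0+\varepsilon k\in\mathcal Q$ for small $\varepsilon$. It follows that the rescaled profile $\tilde f_\varepsilon(t)=f_\varepsilon(m(q_0)+\varepsilon t)/|\varepsilon|$ converges pointwise to
$$
\tilde f(t)=\inf_{k\in H:\,m(k)=t}\|\zeta-\mathcal T_0k\|_{w,P_0}=\Big\{a^2+\frac{(t-t_0)^2}{\|\tau_{P_0,w}\|_{w,P_0}^2}\Big\}^{1/2}.
$$
Here $a$ is the weighted distance from $\zeta$ to $\mathcal T_0H$, and $t_0=E_{P_0}(w\tau_{P_0,w}\zeta)=P_0(s\varphi)$.

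These functions are convex, so the convergence is uniform on compact intervals. Take a compact interval centered at $t_0$ with $\tilde f>2a+1$ at its endpoints. For small $\varepsilon$, convexity confines the sublevel sets that define $\operatorname{cen}(\tilde f_\varepsilon)$ to this interval. The limit $\tilde f$ satisfies (S1) and is symmetric about $t_0$, so Lemma S4 gives $\operatorname{cen}(\tilde f_\varepsilon)\to t_0$. Finally, $\Psi^{\rm cen}(\mathbb P_\varepsilon)=m(q_0)+\varepsilon\operatorname{cen}(\tilde f_\varepsilon)$, so the derivative is $t_0$.

**General submodels.** We use the dense-score argument of Luedtke and Chung (2024), as van der Laan et al. (2025) also do. Let $\mathbb P'_\varepsilon$ be differentiable in quadratic mean with score $\ell'$, and let $\mathbb P_\varepsilon$ be a bounded tilt with score $\ell$. Then
$$
\mathrm H(\mathbb P_\varepsilon,\mathbb P'_\varepsilon)/|\varepsilon|\to\|\ell-\ell'\|_{\mathbb P_0}/2 .
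$$
The calculation behind (S9), together with (D2), gives $\|\mathcal T_{P_\varepsilon}h\|_{P_\varepsilon}=\{1+O(\varepsilon)\}\|\mathcal T_0h\|_{P_0}$ uniformly on $H$. Thus $V_{P_\varepsilon}\to V_{P_0}$. The bound of Theorem 3(a), applied at $\mathbb P_\varepsilon$, yields
$$
\limsup_{\varepsilon\to0}\frac{|\Psi^{\rm cen}(\mathbb P'_\varepsilon)-\Psi^{\rm cen}(\mathbb P_\varepsilon)|}{|\varepsilon|}\le\frac{c\sqrt{\Lambda_wV_{P_0}}}{1-\gamma}\,\|\ell-\ell'\|_{\mathbb P_0}.
$$
Letting $\ell\to\ell'$ extends the derivative formula to every score. Taking $\ell=0$ bounds the norm of the derivative, and hence the efficiency bound. Bounded centered scores are dense in $L_0^2(\mathbb P_0)$, so the stated gradient is the efficient influence function. ∎
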